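\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{natbib}

\def\dd{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\def\TT{^\top}
\def\Ab{\mathbf{A}} \def\Bb{\mathbf{B}} \def\Eb{\mathbf{E}} \def\Gb{\mathbf{G}}
\def\Hb{\mathbf{H}} \def\Ib{\mathbf{I}} \def\Kb{\mathbf{K}} \def\Mb{\mathbf{M}}
\def\Nb{\mathbf{N}} \def\Pb{\mathbf{P}} \def\Ub{\mathbf{U}} \def\Xb{\mathbf{X}}
\def\Yb{\mathbf{Y}} \def\Zb{\mathbf{Z}}
\def\vb{\mathbf{v}} \def\xb{\mathbf{x}} \def\yb{\mathbf{y}}
\def\SK{{\mathscr K}} \def\SL{{\mathscr L}} \def\SP{{\mathscr S}} \def\SX{{\mathscr X}}
\def\MM{\mathbb{M}^+}
\def\gup{\overline{\gamma}} \def\glo{\underline{\gamma}}
\def\fin{\hfill$\Box$\medskip}

\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact delimitation of the support\\ of $\phi_p$-optimal designs}
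\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pronzato [Stat.\ \& Prob.\ Lett., 83:2721--2728, 2013] used the information matrix of an arbitrary design, and the largest directional derivative at that design, to identify points that cannot support a $\phi_p$-optimal design. For every $p\in(-1,\infty)$, we determine exactly which points can be excluded from these data. For $p\geq0$ the condition is a convex problem whose size does not depend on the design space. We then obtain the best possible lower bound on the directional derivative at a support point. It is the root of a univariate equation, and it is strictly larger than the 2013 bound for every $p\neq0$ and every non-optimal design. Finally, a closed-form test based on the second directional derivative matches the exact condition to first order near the optimum, in every direction. Its margin can be smaller than that of the 2013 test by an arbitrarily large factor.
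\end{abstract}

{\bf keywords} Approximate design; Kiefer's criteria; support points; safe screening; trace inequalities

%______________________________________________________________________
\section{Introduction and motivation}\label{S:intro}

Let $\SX$ be a compact set that spans $\mathbb{R}^m$, $m\geq2$. A design is a probability measure $\xi$ on $\SX$, and its information matrix is
$$
\Mb(\xi)=\int_\SX \xb\xb\TT\,\xi(\dd\xb)\,.
$$
For $p\in(-1,\infty)$, a design is $\phi_p$-optimal \citep{Kiefer74} when it maximizes $\phi_p(\xi)=\Phi_p[\Mb(\xi)]$, where
$$
\Phi_p(\Mb)=\left[\frac1m\tr(\Mb^{-p})\right]^{-1/p}\ \ (p\neq0)\,,\qquad \Phi_0(\Mb)=(\det\Mb)^{1/m}\,,
$$
extended by continuity to singular matrices. The cases $p=0$ and $p=1$ are $D$- and $A$-optimality.

Design algorithms run faster when points that cannot support an optimal design are discarded along the way. For $D$-optimality this idea is due to \citet{Harman2003} and \citet{P2003}, and \citet{HP2007} found the best possible inequality. \citet{P2013} gave an inequality for all $p\in(-1,\infty)$: with $\Mb=\Mb(\xi)$ the current matrix, $\xb$ is discarded when $\xb\TT\Mb^{-(p+1)}\xb$ is below a threshold $C(\xi,p)$. Later work deals with particular criteria. \citet{HR2019} treat $E$-optimality. \citet{PS2021} give three rules for $c$-optimality and deduce rules for $A$-optimality. \citet{SP2023} give duality-gap rules for Bayesian $c$- and $L$-optimality. To our knowledge, $C(\xi,p)$ is still the best result for general $p$, and for no $p\neq 0$ has the largest set of points that may be discarded been identified.

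We identify this set, for rules computed from $\xb$, $\Mb$ and $\max_{\yb\in\SX}\yb\TT\Mb^{-(p+1)}\yb$. Theorem~\ref{Th:exact} is a necessary and sufficient condition, so it contains every valid rule based on these data. Theorem~\ref{Th:sharp} gives the largest valid threshold on $\xb\TT\Mb^{-(p+1)}\xb$, which exceeds $C(\xi,p)$ whenever $p\neq0$. Its proof also repairs a step of \citet{P2013} that is justified only for commuting matrices. Theorem~\ref{Th:curv} gives a closed-form rule that is asymptotically exact, and shows that every rule based on $\Mb$ and the usual efficiency bound alone has a margin asymptotically at least $\sqrt2$ times larger. Theorem~\ref{Th:lev} gives a rule that does not involve the condition number of $\Mb$.

Section~\ref{S:basic} collects the notation and tools. The results are in Sect.~\ref{S:main} and are compared on examples in Sect.~\ref{S:ex}. Section~\ref{S:concl} discusses what remains open. The longer proofs are deferred to the appendix.

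%______________________________________________________________________
\section{Notation and basic properties}\label{S:basic}

Throughout, $s=p+1>0$, $\MM$ is the set of symmetric positive definite $m\times m$ matrices, and $\preceq$ is the L\"owner ordering. The maps
$$
\Nb(\Ab)=\frac{\Ab^{-s}}{\tr(\Ab^{-p})}\,,\qquad \Yb(\Kb)=\frac{\Kb^{-1/s}}{\tr(\Kb^{p/s})}
$$
are mutually inverse bijections of $\MM$, and $\tr[\Ab\Nb(\Ab)]=\tr[\Kb\Yb(\Kb)]=1$. Since $\Nb(\Ab)$ is the gradient of $\log\Phi_p$ at $\Ab$, and $\Phi_p$ is concave and homogeneous,
\begin{equation}\label{tangent}
\Phi_p(\Bb)\leq\Phi_p(\Ab)\,\tr[\Bb\Nb(\Ab)]\,,\qquad \Ab,\Bb\in\MM\,.
\end{equation}
The following result is classical, see \citet{Kiefer74} and \citet[Chap.~7]{Puk93}.

\begin{thm}[Equivalence Theorem]\label{Th:EQ}
All $\phi_p$-optimal designs have the same information matrix $\Mb_*$, and $\Mb_*\in\MM$. A design with matrix $\Ab\in\MM$ is $\phi_p$-optimal if and only if $\xb\TT\Nb(\Ab)\xb\leq1$ on $\SX$, in which case equality holds on its support.
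\end{thm}

Fix a design $\xi$ with $\Mb=\Mb(\xi)\in\MM$. We write $\Nb=\Nb(\Mb)$, $t=\tr(\Mb^{-p})$ and
$$
g(\xb)=\xb\TT\Nb\xb\,,\qquad d(\xb)=\xb\TT\Mb^{-1}\xb\,,\qquad \beta=\max_{\xb\in\SX}g(\xb)-1\,,\qquad \alpha=\frac{\lambda_{\min}(\Mb^{-p})}{t}\,.
$$
The derivative of $\phi_p$ at $\xi$ towards the delta measure $\delta_\xb$ equals $\phi_p(\xi)[g(\xb)-1]$. We assume that $\xi$ is not optimal, that is, $\beta>0$. For the unknown optimum we write $\Nb_*=\Nb(\Mb_*)$, $\phi_p^*=\Phi_p(\Mb_*)$, $t_*=\tr(\Mb_*^{-p})$ and $\gamma=t_*/t$. Integrating $\xb\TT\Nb_*\xb\leq1$ with respect to $\xi$, and $g\leq1+\beta$ with respect to an optimal design, gives
\begin{equation}\label{two}
\tr(\Mb\Nb_*)\leq1\,,\qquad \tr(\Mb_*\Nb)\leq1+\beta\,.
\end{equation}
With \eqref{tangent} we get the efficiency bound
\begin{equation}\label{eff}
\phi_p(\xi)\leq\phi_p^*\leq(1+\beta)\,\phi_p(\xi)\,.
\end{equation}
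Hence $\glo\leq\gamma\leq\gup$, where $\glo$ and $\gup$ are the smaller and the larger of $1$ and $(1+\beta)^{-p}$.

In this notation, Theorem~2 of \citet{P2013} states that every support point $\xb_*$ of a $\phi_p$-optimal design satisfies
\begin{equation}\label{old}
g(\xb_*)\geq C(\xi,p)/t=\glo\,\omega_P^{\,s}\,,
\end{equation}
where $\omega_P$ is the root in $((\alpha/\gup)^{1/s},\gup^{\,-1/s}]$ of $f(\omega)=\gup$, with
$$
f(\omega)=\alpha\,\omega^{-s}+(1-\alpha)^{s+1}(1+\beta-\alpha\omega)^{-s}\,.
$$
When $t_*$ is known, $\gamma$ replaces both $\glo$ and $\gup$.

We shall construct design spaces with a rank-one decomposition due to \citet{SZ2003}.

\begin{lemma}\label{L:SZ}
For any $\Ab,\Kb\in\MM$ there is a probability measure on at most $m$ points of $\mathbb{R}^m$, with information matrix $\Ab$, whose support points $\yb$ all satisfy $g(\yb)=\tr(\Ab\Nb)$ and $\yb\TT\Kb\yb=\tr(\Ab\Kb)$.
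\end{lemma}

We also need derivatives of matrix powers, for which we refer to \citet[Chap.~V]{Bhatia97}. For $q>0$, $\Ab\in\MM$ and $\Eb$ symmetric, put
$$
\SL_{q,\Ab}(\Eb)=-\frac{\dd}{\dd\tau}(\Ab+\tau\Eb)^{-q}\Big|_{\tau=0}\,,\qquad Q_{q,\Ab}(\Eb)=\tr[\Eb\,\SL_{q,\Ab}(\Eb)]\,.
$$
In an orthonormal eigenbasis of $\Ab$, with eigenvalues $\mu_i$, the operator $\SL_{q,\Ab}$ multiplies the $(i,j)$ entry by $(\mu_j^{-q}-\mu_i^{-q})/(\mu_i-\mu_j)$, read as $q\mu_i^{-q-1}$ when $\mu_i=\mu_j$. It is thus self-adjoint and positive definite. Moreover,
\begin{equation}\label{Lfacts}
\SL_{s,\Mb}(\Mb)=s\,t\,\Nb\,,\qquad \SL_{1/s,\Mb^{-s}}=\SL_{s,\Mb}^{-1}\,.
\end{equation}

\begin{lemma}\label{L:Q}
Let $0<q\leq1$, $\Ab,\Bb\in\MM$, and let $\Eb$ be symmetric.
\begin{itemize}
\item[(i)] If $\Ab\preceq c\,\Bb$, then $Q_{q,\Ab}(\Eb)\geq c^{-q-1}Q_{q,\Bb}(\Eb)$.
\item[(ii)] For any unit vector $\vb$, $Q_{q,\Ab}(\Eb)\geq q\,(\vb\TT\Ab\vb)^{-q-1}(\vb\TT\Eb\vb)^2$.
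\end{itemize}
\end{lemma}

Part ($ii$) is an infinitesimal case of the monotonicity of matrix Bregman divergences under compression, proved by \citet{LS2014}. Short proofs of both lemmas are included in the appendix.

%______________________________________________________________________
\section{A necessary and sufficient condition, and explicit bounds}\label{S:main}

\subsection{The set of possible support points}

Given $\Mb\in\MM$ and $\beta>0$, call a pair $(\SX,\xi)$ \emph{compatible} if $\Mb(\xi)=\Mb$ and $\max_\SX g=1+\beta$. Let $\SP=\SP(\Mb,\beta)$ be the set of points that support a $\phi_p$-optimal design for at least one compatible pair. A rule computed from $(\xb,\Mb,\beta)$ is valid on every design space exactly when it discards no point of $\SP$. The best rule therefore discards the complement of $\SP$.

If $\xb$ is a support point of an optimal design, then by \eqref{two} and Th.~\ref{Th:EQ} the matrix $\Nb_*$ lies in the convex set
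$$
\SK(\xb)=\{\Kb\in\MM:\ \tr(\Mb\Kb)\leq1\,,\ \xb\TT\Kb\xb=1\}
$$
and satisfies $\psi(\Nb_*)\leq1+\beta$, where
$$
\psi(\Kb)=\tr[\Nb\,\Yb(\Kb)]=\frac{\tr(\Nb\Kb^{-1/s})}{\tr(\Kb^{p/s})}\,.
$$
Up to the strictness of the last inequality, there is no other obstruction.

\begin{thm}\label{Th:exact}
Let $p\in(-1,\infty)$, $\Mb\in\MM$ and $\beta>0$.
\begin{itemize}
\item[(i)] A point $\xb$ with $g(\xb)<1+\beta$ belongs to $\SP$ if and only if
\begin{equation}\label{exact}
\inf_{\Kb\in\SK(\xb)}\left\{\tr(\Nb\Kb^{-1/s})-(1+\beta)\tr(\Kb^{p/s})\right\}<0\,,
\end{equation}
where $\inf\emptyset=+\infty$. In that case $\xb$ has positive weight in an optimal design for a compatible pair in which $\SX$ has at most $2m+1$ points.
\item[(ii)] Every $\xb$ with $1\leq g(\xb)\leq1+\beta$ belongs to $\SP$.
\item[(iii)] For $p\geq0$, the problem in \eqref{exact} is convex.
\end{itemize}
\end{thm}

\begin{rmk}
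For $A$-optimality, \eqref{exact} is a semidefinite program: minimize $\tr(\Nb\Ub)-(1+\beta)\tr\Zb$ over symmetric $\Kb,\Ub,\Zb$ such that
$$
\begin{pmatrix}\Kb&\Zb\\ \Zb&\Ib\end{pmatrix}\succeq0\,,\qquad
\begin{pmatrix}\Ub&\Ib\\ \Ib&\Zb\end{pmatrix}\succeq0\,,\qquad \tr(\Mb\Kb)\leq1\,,\qquad \xb\TT\Kb\xb=1\,.
$$
Indeed, the constraints imply $0\prec\Zb\preceq\Kb^{1/2}$ and $\Ub\succeq\Kb^{-1/2}$, and equality is feasible in both.
\end{rmk}

%----------------------------------------------------------------------
\subsection{The best lower bound on $\xb\TT\Mb^{-(p+1)}\xb$}\label{S:sharp}

We now compute $\inf_\SP g$. The difficulty is that $\Mb$ and $\Mb_*$ need not commute. The next lemma replaces them by a pair of numbers, while preserving both inequalities \eqref{two} and the value of $t_*$. For a unit vector $\vb$ and $\Ab\in\MM$, define
$$
[\Ab]_\vb=(\vb\TT\Ab^{-s}\vb)^{-1/s}\ \text{ if } p>0\,,\qquad [\Ab]_\vb=\vb\TT\Ab\vb\ \text{ if } p<0\,.
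$$
This number lies between the extreme eigenvalues of $\Ab$, so $\lambda_{\min}(\Ab^{-p})\leq[\Ab]_\vb^{-p}<\tr(\Ab^{-p})$.

\begin{lemma}\label{L:two}
Let $p\neq0$, $\|\vb\|=1$, $0<a\leq[\Mb]_\vb^{-p}/t$ and $\omega_1=[\Mb_*]_\vb/[\Mb]_\vb$. There exists $\omega_2>0$ such that
\begin{align}
a\,\omega_1^{-p}+(1-a)\,\omega_2^{-p}&=\gamma\,,\label{m1}\\
a\,\omega_1+(1-a)\,\omega_2&\leq1+\beta\,,\label{m2}\\
a\,\omega_1^{-s}+(1-a)\,\omega_2^{-s}&\leq\gamma\,.\label{m3}
\end{align}
\end{lemma}

For $a\in(0,1)$, consider the following equation in $\theta\in[a,1]$:
\begin{equation}\label{Gamma}
u_a(\theta)\,(1+\beta-\theta)=\beta\,\theta\,,\qquad\text{where }\ u_a(\theta)=a\left[1-\left(\frac{\theta-a}{1-a}\right)^{1/s}\right].
\end{equation}
The left side decreases from $a(1+\beta-a)>\beta a$ to $0$, and the right side increases. There is thus a unique root $\Gamma(a,\beta)\in(a,1)$. It increases with $a$, because $u_a(\theta)$ does.

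We claim that, for any $p>-1$, (\ref{m1})--(\ref{m3}) imply
\begin{equation}\label{scalar}
\gamma\,\omega_1^s\geq\Gamma(a,\beta)\,.
\end{equation}
Put $\zeta=\omega_1/\omega_2$ and $\theta=a+(1-a)\zeta^s$. Then \eqref{m3} reads $\gamma\omega_1^s\geq\theta$, which settles the case $\zeta>1$. If $\zeta\leq1$, let $u=u_a(\theta)=a(1-\zeta)$. Now \eqref{m1} reads $\gamma\omega_1^s=\omega_2(\theta-u)$, and \eqref{m2} reads $\omega_2(1-u)\leq1+\beta$. Therefore $\theta(1-u)\leq(1+\beta)(\theta-u)$, that is, $u(1+\beta-\theta)\leq\beta\theta$. This means that $\theta\geq\Gamma(a,\beta)$, and \eqref{scalar} follows. In the appendix we deduce from it the following theorem.

\begin{thm}\label{Th:sharp}
Let $p\in(-1,\infty)$, and let $\Gamma=\Gamma(\alpha,\beta)$ be the root of \eqref{Gamma} for $a=\alpha$.
\begin{itemize}
\item[(i)] We have $\Nb_*\preceq\Nb/\Gamma$. In particular, no point $\xb$ such that
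$$
\xb\TT\Mb^{-(p+1)}\xb<t\,\Gamma
$$
supports a $\phi_p$-optimal design.
\item[(ii)] The threshold is the best possible for every $\Mb\in\MM$ and every $\beta>0$: $\inf_{\SP}g=\Gamma$.
\item[(iii)] If $p\neq0$, then $t\,\Gamma>C(\xi,p)$.
\item[(iv)] If $p>0$, every support point $\xb_*$ of a $\phi_p$-optimal design satisfies
$$
g(\xb_*)\geq\Gamma(\alpha(\xb_*),\beta)\,,\qquad\text{where }\ \alpha(\xb)=\frac1t\left(\frac{\xb\TT\Mb^{-s}\xb}{\xb\TT\xb}\right)^{p/s}\geq\alpha\,.
$$
On each line spanned by an eigenvector of $\Mb$, this bound is the infimum of $g$ over the points of $\SP$.
\end{itemize}
\end{thm}

\begin{rmk}\label{R:compare}\mbox{}
\begin{enumerate}
\item For $p=0$, with $\epsilon=m\beta$, \eqref{Gamma} gives $\Gamma=1+\epsilon/2-\sqrt{\epsilon(4+\epsilon-4/m)}/2$. This is the bound of \citet{HP2007}, who also proved that it is sharp.

\item For $p\neq0$ and $\beta\to\infty$, $C(\xi,p)$ tends to $0$, whereas $t\,\Gamma>\lambda_{\min}(\Mb^{-p})$ for all $\beta$. For $\beta\to0$, Taylor expansions of \eqref{Gamma} and of $f$ give
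\begin{equation}\label{margins}
1-\Gamma\sim\sqrt{s\beta\,\frac{1-\alpha}{\alpha}}\,,\qquad 1-\frac{C(\xi,p)}{t}\sim\sqrt{\frac{2\max\{1,s\}}{s+1}}\;(1-\Gamma)\,.
\end{equation}

\item Suppose that $p\neq0$ and $t_*$ is known. Let $\underline\omega$ be the smallest $\omega_1$ allowed by (\ref{m1})--(\ref{m3}) with $a=\alpha$. The proof of ($i$) then gives $\xb_*\TT\Mb^{-s}\xb_*\geq t_*\underline\omega^{\,s}$. Dropping \eqref{m1} leads to $f(\omega_1)\leq\gamma$, which is the bound of \citet{P2013} for known $t_*$. The two bounds agree only if (\ref{m1})--(\ref{m3}) are all equalities. By the computation that follows \eqref{scalar}, this forces $\theta=\Gamma$, which determines $\omega_1$, $\omega_2$ and $\gamma$. The improvement is thus strict for all values of $t_*$ but one.

\item In \citet[Sect.~3.2]{P2013}, $\tr(\Mb_*\Mb^{-s})$ is identified with $\tr(\Hb^{1/s}\Mb^{-p})$, where $\Hb=\Mb^{-s/2}\Mb_*^s\Mb^{-s/2}$. This can fail for non-commuting matrices. For $p=1$, $\Mb={\rm diag}(1,1/2)$ and $\Mb_*=\left(\begin{smallmatrix}4&2\\2&2\end{smallmatrix}\right)$, the two traces are $12$ and $54/\sqrt{17}\simeq13.1$. We do not use this identity. By ($i$), ($iii$) and the previous item, the theorem stated in that paper is nevertheless true.
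\end{enumerate}
\end{rmk}

%----------------------------------------------------------------------
\subsection{Closed-form conditions that depend on the direction of $\xb$}

A single threshold must allow for the least favourable direction, and \eqref{margins} shows that this is costly when $\alpha$ is small. The quantity that governs the shape of $\SP$ in the direction of $\xb$ is
\begin{equation}\label{V}
V(\xb)=\frac1t\,Q_{s,\Mb}\big(\xb\xb\TT-g(\xb)\Mb\big)=\frac1t\sum_{i,j=1}^m\frac{\mu_j^{-s}-\mu_i^{-s}}{\mu_i-\mu_j}\,x_i^2x_j^2-s\,g^2(\xb)\,.
\end{equation}
Here the $\mu_i$ are the eigenvalues of $\Mb$ and the $x_i$ are the coordinates of $\xb$ in an orthonormal eigenbasis. The second derivative of $\phi_p$ at $\xi$ towards $\delta_\xb$ is $-\phi_p(\xi)V(\xb)$, and $V(\xb)>0$ for $\xb\neq0$. Once $\Mb$ has been diagonalized, $V(\xb)$ costs $O(m^2)$ operations, as does $g(\xb)$. For $A$-optimality, $V=2g(d-g)$.

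As in the safe rules of sparse regression \citep{NFGS2017}, our proof confines the dual solution, here $\Nb_*$, to an ellipsoid. We obtain its size from the sum of the two inequalities \eqref{two}, which is more precise than the duality gap \eqref{eff}.

\begin{thm}\label{Th:curv}
Let $p\in(-1,\infty)$ and
$$
\rho=\gup^{\,1/s}\,\frac{1/\Gamma-1}{s\,(1-\Gamma^{1/s})}\,,
$$
so that $\rho=1+O(\sqrt\beta)$ as $\beta\to0$.
\begin{itemize}
\item[(i)] For any $\beta>0$, no point $\xb$ such that
\begin{equation}\label{curv}
g(\xb)<1-\sqrt{\rho\,\beta\,V(\xb)}
\end{equation}
supports a $\phi_p$-optimal design.
\end{itemize}
Moreover, there are $c,\beta_0>0$, depending only on $\Mb$ and $p$, for which the following holds when $\beta<\beta_0$, $g(\yb)=1$, $0<\theta\leq1$ and $\xb=\sqrt\theta\,\yb$.
\begin{itemize}
\item[(ii)] If $1-\theta>\sqrt{\beta V(\yb)}+c\beta$, then $\xb$ satisfies \eqref{curv}. If $1-\theta<\sqrt{\beta V(\yb)}-c\beta$, then $\xb\in\SP$.
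\item[(iii)] If $1-\theta<\sqrt{2\beta V(\yb)}-c\beta$, then $\xb$ supports a $\phi_p$-optimal design for some pair $(\SX,\xi)$, not necessarily compatible, such that $\Mb(\xi)=\Mb$ and \eqref{eff} holds. No valid rule that uses only $\xb$, $\Mb$ and \eqref{eff} can therefore discard $\xb$.
\end{itemize}
\end{thm}

The factor $\rho$ is close to $1$ when $\beta$ is small compared with $\alpha$. Before that stage one may use the next condition, in which $\alpha$ does not appear.

\begin{thm}\label{Th:lev}
Let $p\neq0$, and put $\kappa=2/s$ if $0<p<1$ and $\kappa=1$ otherwise. Let $\xb_*$ be a support point of a $\phi_p$-optimal design with $g=g(\xb_*)<1$, and let $\ell=\kappa\,d(\xb_*)$. Then $d(\xb_*)>1$ and
\begin{equation}\label{lev}
\left[\frac{g^{1/s}+(\ell-g)^{1/s}(\ell-1)^{p/s}}{\ell}\right]^{-s/p}\leq\frac{\phi_p^*}{\phi_p(\xi)}\leq1+\beta\,.
\end{equation}
In particular, $g(\xb_*)\geq1-\sqrt{2s\kappa\,\beta\,d(\xb_*)}$ when $p>0$.
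\end{thm}

For $p=1$, rules of a similar nature follow from \citet{PS2021}, and we claim no novelty for Th.~\ref{Th:lev} in that case. The conditions of Th.~\ref{Th:sharp}, \ref{Th:curv} and \ref{Th:lev} can be applied together.

%______________________________________________________________________
\section{Examples}\label{S:ex}

\paragraph{Example 1.}
Take $p=1$ and $\alpha=1/2$. For $\beta=1/4$, \eqref{Gamma} gives $\Gamma=5/8$, while $C(\xi,1)/t\simeq0.481$. For $\beta=9/8$, it gives $\Gamma=17/32\simeq0.531$, while $C(\xi,1)/t\simeq0.245$.

\paragraph{Example 2.}
We consider $A$-optimality in the two models used by \citet{P2013}. In the first, $\xb(z)=(1,z,z^2)\TT$ with $z\in[-1,1]$. The optimal design has weights $1/4,1/2,1/4$ at $-1,0,1$, and at this design $t=8$ and $\alpha=(3-\sqrt5)/8$. The second model is $\xb(z_1)\otimes\xb(z_2)$ on $[-1,1]^2$. The product design is optimal, with $t=64$ and $\alpha=(3-\sqrt5)^2/64$. In both cases, $d$ at a support point is the inverse of its weight.

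When $\xi$ approaches the optimum, each rule discards, near a given support point, the points with $g<1-k\sqrt\beta+o(\sqrt\beta)$. Table~\ref{T:k} lists the limiting coefficients $k$, computed from \eqref{margins} and from $V=2(d-1)$. In the second model the margin of \eqref{old} is divided by a factor between $3.1$ and $6.9$. By Th.~\ref{Th:curv}-($ii$), no rule computed from $(\xb,\Mb,\beta)$ improves on the last column.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccccc}
\hline
 & support point & $d$ & bound \eqref{old} & Th.~\ref{Th:sharp}-($i$) & Th.~\ref{Th:sharp}-($iv$) & from \eqref{eff} & Th.~\ref{Th:curv}\\
\hline
$m=3$ & $0$ & 2 & 5.03 & 4.35 & 1.91 & 2.00 & 1.41\\
 & $\pm1$ & 4 & 5.03 & 4.35 & 2.79 & 3.46 & 2.45\\
$m=9$ & centre & 4 & 17.02 & 14.74 & 3.74 & 3.46 & 2.45\\
 & mid-edge & 8 & 17.02 & 14.74 & 5.07 & 5.29 & 3.74\\
 & corner & 16 & 17.02 & 14.74 & 6.78 & 7.75 & 5.48\\
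\hline
\end{tabular}
\caption{\footnotesize Coefficient $k$ of the margin $k\sqrt\beta$ (smaller is better). The column ``from \eqref{eff}'' is the lower limit $\sqrt{2V}$ that Th.~\ref{Th:curv}-($iii$) sets for all rules based on the efficiency bound.}
\label{T:k}
\end{table}

\paragraph{Example 3.}
The gain is unbounded for every $p\neq0$. Take $\xb(z)=(1,z)\TT$ with $z\in[-R,R]$, $R\geq1$. By Th.~\ref{Th:EQ}, equal weights at $\pm R$ are optimal. At this design $\Mb={\rm diag}(1,R^2)$ and $(1-\alpha)/\alpha=R^{2|p|}$, so the coefficient $k$ of \eqref{old} exceeds $\sqrt s\,R^{|p|}$. At the support points $g=1$ and $d=2$, and inequality \eqref{Qxx} of the appendix gives $V\leq s(2\kappa-1)$. The coefficient of \eqref{curv} is thus at most $\sqrt{3s}$, whatever the value of $R$.

%______________________________________________________________________
\section{Conclusions and possible extensions}\label{S:concl}

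For rules computed from $(\xb,\Mb,\beta)$, Th.~\ref{Th:exact} and Th.~\ref{Th:sharp} give the best region and the best threshold. Any further gain must use more information on $\SX$. For instance, each known point $\yb$ of $\SX$ adds the valid linear constraint $\yb\TT\Kb\yb\leq1$ to \eqref{exact}.

For $p<0$, condition \eqref{exact} is exact but we have no convex formulation of it. For $p>0$, solving \eqref{exact} at every point would usually be too expensive, and it is best reserved for the points that survive the explicit tests. We have compared the rules through their margins only. Their effect on the running time of particular algorithms remains to be measured.

The inequality $\Nb_*\preceq\Nb/\Gamma$ was derived from \eqref{two} alone. It therefore remains true when $\xb\xb\TT$ is replaced by elementary information matrices of any rank, as in \citet{HT2009} for $p=0$, provided that $\Mb_*$ is nonsingular.

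%______________________________________________________________________
\section*{Appendix}

\noindent{\em Proof of Lemma~\ref{L:SZ}.}
The matrix $\Gb=\Ab^{1/2}[\Nb/\tr(\Ab\Nb)-\Kb/\tr(\Ab\Kb)]\Ab^{1/2}$ has zero trace, so $\vb_1\TT\Gb\vb_1=0$ for some unit vector $\vb_1$. Its compression to $\vb_1^\perp$ also has zero trace. By induction there is an orthonormal basis with $\vb_i\TT\Gb\vb_i=0$ for all $i$. It suffices to give the weight $w_i=\vb_i\TT\Ab^{1/2}\Nb\Ab^{1/2}\vb_i/\tr(\Ab\Nb)$ to the point $\Ab^{1/2}\vb_i/\sqrt{w_i}$.
\fin

\noindent{\em Proof of Lemma~\ref{L:Q}.}
We have $\Ab^{-q}=\int_{[0,\infty)}(\Ab+z\Ib)^{-1}\sigma_q(\dd z)$, with $\sigma_q(\dd z)=\pi^{-1}\sin(\pi q)z^{-q}\dd z$ for $q<1$ and $\sigma_1=\delta_0$. Hence
$$
Q_{q,\Ab}(\Eb)=\int\tr(\Pb_z\Eb\Pb_z\Eb)\,\sigma_q(\dd z)\,,\qquad \Pb_z=(\Ab+z\Ib)^{-1}\,.
$$
The map $\Pb\mapsto\tr(\Pb\Eb\Pb\Eb)$ is isotonic on $\MM$, and $Q_{q,c\Bb}=c^{-q-1}Q_{q,\Bb}$. This gives ($i$). The integrand is the squared Frobenius norm of $\Pb_z^{1/2}\Eb\Pb_z^{1/2}$. It is at least the squared spectral norm, hence at least $(\vb\TT\Eb\vb)^2/(\vb\TT\Ab\vb+z)^2$. Integration gives ($ii$).
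\fin

\noindent{\em Proof of Th.~\ref{Th:exact}.}
We begin with two observations. First,
\begin{equation}\label{d>1}
\SK(\xb)\neq\emptyset\ \Longrightarrow\ d(\xb)>1\,.
\end{equation}
Indeed, $d(\xb)\Mb-\xb\xb\TT$ is non-negative definite, and it is non-zero because $\xb\neq0$ and $m\geq2$. For $\Kb\in\SK(\xb)$ we thus have $1=\xb\TT\Kb\xb<d(\xb)\tr(\Mb\Kb)\leq d(\xb)$.

Second, if $\Kb$ stays bounded and $\lambda=\lambda_{\min}(\Kb)\to0$, then $\lambda_{\max}[\Yb(\Kb)]=\lambda^{-1/s}/\tr(\Kb^{p/s})\to\infty$. This is because the denominator is bounded when $p\geq0$, and is at most $m\lambda^{p/s}$ when $p<0$. In the same way, $\lambda_{\max}[\Nb(\Ab)]\to\infty$ if $\Ab$ stays bounded and $\lambda_{\min}(\Ab)\to0$.

($i$) Condition \eqref{exact} says that $\psi(\Kb)<1+\beta$ for some $\Kb\in\SK(\xb)$. Suppose that $\xb$ supports an optimal design $\xi_*$ for a compatible pair. Then $\Nb_*\in\SK(\xb)$. Also, $g\leq1+\beta$ on $\SX$, with strict inequality on a neighbourhood of $\xb$, which has positive $\xi_*$-measure. Hence $\psi(\Nb_*)=\int g\,\dd\xi_*<1+\beta$.

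Conversely, let $\Kb_0\in\SK(\xb)$ satisfy $\psi(\Kb_0)<1+\beta$. Put $\Kb_1=\Mb^{-1}\xb\xb\TT\Mb^{-1}/d^2(\xb)$ and $\Kb_\tau=(1-\tau)\Kb_0+\tau\Kb_1$. By \eqref{d>1}, $\Kb_\tau\in\SK(\xb)$ for $0\leq\tau<1$. As $\Kb_1$ is singular, $\psi(\Kb_\tau)\to\infty$ when $\tau\to1$. Let $\tau_0\in(0,1)$ be the first value at which $\psi(\Kb_\tau)=1+\beta$. For $\tau<\tau_0$ define
$$
w=\frac{1+\beta-\psi(\Kb_\tau)}{1+\beta-g(\xb)}>0\,,\qquad \Ab=\frac{\Yb(\Kb_\tau)-w\,\xb\xb\TT}{1-w}\,.
$$
When $\tau\uparrow\tau_0$, $w\to0$ and $\Ab\to\Yb(\Kb_{\tau_0})\in\MM$. Fix $\tau$ such that $w<1$ and $\Ab\in\MM$, and write $\Kb=\Kb_\tau$. Then $\tr(\Ab\Nb)=1+\beta$ and $\tr(\Ab\Kb)=1$.

Lemma~\ref{L:SZ} provides a design $\xi$ with matrix $\Mb$, whose points satisfy $g(\yb)=1$ and $\yb\TT\Kb\yb\leq1$. It also provides a design $\nu$ with matrix $\Ab$, whose points satisfy $g(\yb)=1+\beta$ and $\yb\TT\Kb\yb=1$. Let $\SX$ consist of $\xb$ and these two supports. The pair $(\SX,\xi)$ is compatible. The design $w\delta_\xb+(1-w)\nu$ has matrix $\Yb(\Kb)$, and $\Nb[\Yb(\Kb)]=\Kb$. It is therefore optimal by Th.~\ref{Th:EQ}.

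($ii$) For $w\in[0,1)$ let $\Kb^w=\Nb[(1-w)\Mb+w\xb\xb\TT]$, so that
$$
(1-w)\tr(\Mb\Kb^w)+w\,\xb\TT\Kb^w\xb=1\,.
$$
At $w=0$ we have $\xb\TT\Kb^w\xb=g(\xb)\geq1$. For $w$ near $1$ we have $\tr(\Mb\Kb^w)>1$ by the second observation, and so $\xb\TT\Kb^w\xb<1$. Hence there is a $w\in[0,1)$ for which $\xb\TT\Kb^w\xb=\tr(\Mb\Kb^w)=1$. Since $\psi(\Kb^w)=1+w[g(\xb)-1]<1+\beta$, part ($i$) applies if $g(\xb)<1+\beta$. If $g(\xb)=1+\beta$, then $w>0$. We take $\xi$ from Lemma~\ref{L:SZ} applied to $\Mb$ and $\Kb^w$, and let $\SX$ consist of $\xb$ and the support of $\xi$. The pair is compatible and $(1-w)\xi+w\delta_\xb$ is optimal.

($iii$) For $p\geq0$ we have $1/s\in(0,1]$ and $p/s\in[0,1)$. The map $\Kb\mapsto\Kb^{-1/s}$ is then operator convex, and $\Kb\mapsto\Kb^{p/s}$ is operator concave \citep[Chap.~V]{Bhatia97}.
\fin

\noindent{\em Proof of Lemma~\ref{L:two}.}
For positive definite matrices of any size, and in particular for positive numbers, define
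$$
D(\Ab,\Bb)=\frac1p\tr(\Ab^{-p})-\frac sp\tr(\Bb^{-p})+\tr(\Ab\Bb^{-s})\,.
$$
Apply Taylor's formula to $\Xb\mapsto\tr(\Xb^{-p})/p$, whose gradient is $-\Xb^{-s}$, from $\Bb$ to $\Ab$. Apply it also to $\Xb\mapsto-(s/p)\tr(\Xb^{p/s})$, whose gradient is $-\Xb^{-1/s}$, from $\Ab^{-s}$ to $\Bb^{-s}$. With $\Eb=\Ab-\Bb$ and $\Gb=\Bb^{-s}-\Ab^{-s}$, we obtain
$$
D(\Ab,\Bb)=\int_0^1(1-\tau)\,Q_{s,\,\Bb+\tau\Eb}(\Eb)\,\dd\tau=\int_0^1(1-\tau)\,Q_{1/s,\,\Ab^{-s}+\tau\Gb}(\Gb)\,\dd\tau\,.
$$
Lemma~\ref{L:Q}-($ii$) applies to the first integral when $p<0$ and to the second when $p>0$. In each case the lower bound is the same integral written for the numbers $[\Ab]_\vb$ and $[\Bb]_\vb$. Therefore
\begin{equation}\label{compress}
D(\Ab,\Bb)\geq D([\Ab]_\vb,[\Bb]_\vb)\geq0\,.
\end{equation}

We have $a<1$ and $a\omega_1^{-p}\leq[\Mb_*]_\vb^{-p}/t<\gamma$, so \eqref{m1} defines a number $\omega_2>0$. The function $D$ is homogeneous of degree $-p$, and $D(\omega_2,\omega_2)=0$. Hence \eqref{compress} gives
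\begin{align*}
D(\Mb_*,\omega_2\Mb)/t&\geq a\,D(\omega_1,\omega_2)+(1-a)\,D(\omega_2,\omega_2)\,,\\
D(\omega_2\Mb,\Mb_*)/t&\geq a\,D(\omega_2,\omega_1)+(1-a)\,D(\omega_2,\omega_2)\,.
\end{align*}
By \eqref{m1}, in each line the first two terms of $D$ contribute equally to both sides. What remains is
$$
\tr(\Mb_*\Nb)\geq a\omega_1+(1-a)\omega_2\,,\qquad \gamma\,\tr(\Mb\Nb_*)\geq a\omega_1^{-s}+(1-a)\omega_2^{-s}\,.
$$
Together with \eqref{two}, these give \eqref{m2} and \eqref{m3}.
\fin

\noindent{\em Proof of Th.~\ref{Th:sharp}.}
We first prove the bounds in ($i$) and ($iv$), then their sharpness, and finally ($iii$).

\emph{The bounds.} Let $p>0$. In Lemma~\ref{L:two} we have $\gamma\omega_1^s=\vb\TT\Nb\vb/\vb\TT\Nb_*\vb$, and we may take $a=\alpha(\vb)$. By \eqref{scalar},
$$
\vb\TT\Nb\vb\geq\Gamma(\alpha(\vb),\beta)\,\vb\TT\Nb_*\vb\geq\Gamma\,\vb\TT\Nb_*\vb
$$
for all unit vectors $\vb$. Since $\xb_*\TT\Nb_*\xb_*=1$, this proves ($i$) and the inequality in ($iv$).

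Let $p<0$. Lemma~\ref{L:two} with $a=\alpha$ and \eqref{scalar} give $\gamma^{1/s}\vb\TT\Mb_*\vb\geq\Gamma^{1/s}\vb\TT\Mb\vb$ for all $\vb$, that is,
\begin{equation}\label{order}
\gamma^{1/s}\Mb_*\succeq\Gamma^{1/s}\Mb\,.
\end{equation}
As $0<s<1$, the map $\Ab\mapsto\Ab^{-s}$ reverses the L\"owner ordering, and we get $\Nb_*\preceq\Nb/\Gamma$.

Let $p=0$. Following \citet{HP2007}, let $\omega_1$ be the smallest eigenvalue of $\Mb^{-1}\Mb_*$ and $\omega_2$ the mean of the others. By \eqref{two} and the convexity of $1/\omega$, (\ref{m1})--(\ref{m3}) hold with $a=\alpha=1/m$ and $\gamma=1$. Thus $\omega_1\geq\Gamma$, which is ($i$).

\emph{Sharpness.} Let $\vb$ be a unit eigenvector of $\Mb$ with eigenvalue $\mu$. Put $a=\mu^{-p}/t$ and $\Pb=\vb\vb\TT$. For $\theta\in(a,1)$, let $\xb$ be a multiple of $\vb$ with $g(\xb)=\theta$, and let
$$
\Kb=\frac1\theta\,\Nb\,[\Pb+\zeta^s(\Ib-\Pb)]\,,\qquad \zeta=\left(\frac{\theta-a}{1-a}\right)^{1/s}.
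$$
Then $\xb\TT\Kb\xb=\tr(\Mb\Kb)=1$. Also $\Yb(\Kb)=\Mb[\omega_1\Pb+\omega_2(\Ib-\Pb)]$ with $\omega_1=\zeta\omega_2$. With $u=u_a(\theta)$, the identity $\tr[\Kb\Yb(\Kb)]=1$ gives $\omega_2=\theta/(\theta-u)$. Hence
$$
\psi(\Kb)=a\omega_1+(1-a)\omega_2=\frac{\theta(1-u)}{\theta-u}\,,
$$
which is less than $1+\beta$ exactly when $\theta>\Gamma(a,\beta)$. By Th.~\ref{Th:exact}, $\xb\in\SP$ for all such $\theta$. This completes ($iv$). Choosing $\vb$ with $a=\alpha$ proves ($ii$).

\emph{Comparison.} In the construction above take $a=\alpha$ and $\theta=\Gamma$, and put $\gamma_0=\Gamma\omega_1^{-s}$. Then $\omega_1<\omega_2$, and (\ref{m1})--(\ref{m3}) are equalities with $\gamma_0$ in place of $\gamma$. The weighted power means of $(\omega_1,\omega_2)$ of orders $-s<-p<1$ are strictly increasing, so
$$
\gamma_0^{-1/s}<\gamma_0^{-1/p}<1+\beta\,.
$$
With $e=\gamma_0^{-1/p}$, the first inequality reads $e^{p/s}<e$, whence $e>1$. Thus $\glo<\gamma_0<\gup$. The function $f$ is decreasing on $(0,1+\beta]$, an interval that contains $\omega_1$ and $\omega_P$, and $f(\omega_1)=\gamma_0<\gup=f(\omega_P)$. Therefore $\omega_P<\omega_1$, and $C(\xi,p)/t=\glo\,\omega_P^{\,s}<\gamma_0\,\omega_1^s=\Gamma$.
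\fin

\noindent{\em Proof of Th.~\ref{Th:curv}.}
($i$) Let $\xb$ be a support point of an optimal design, with $g=g(\xb)<1$. Put
$$
\Eb=\xb\xb\TT-g\Mb\,,\qquad \Zb=\gamma^{1/s}\Mb_*\,,\qquad \Gb=\Zb^{-s}-\Mb^{-s}=t(\Nb_*-\Nb)\,,\qquad J=\tr[\Gb(\Mb-\Zb)]\,.
$$
By \eqref{two},
\begin{align*}
\tr(\Eb\Gb)/t&=1-g\,\tr(\Mb\Nb_*)\geq1-g\,,\\
J/t&=[\tr(\Mb\Nb_*)-1]+\gamma^{1/s}[\tr(\Mb_*\Nb)-1]\leq\gup^{\,1/s}\beta\,.
\end{align*}
Since $Q_{s,\Mb}(\Eb)=tV(\xb)$, it is enough to prove that
\begin{equation}\label{CS}
[\tr(\Eb\Gb)]^2\leq\rho_0\,J\,Q_{s,\Mb}(\Eb)\,,\qquad\text{where }\ \rho_0=\frac{1/\Gamma-1}{s(1-\Gamma^{1/s})}\,.
\end{equation}

Suppose that $p\geq0$, and let $\Xb_\tau=\Mb^{-s}+\tau\Gb$. By Th.~\ref{Th:sharp}-($i$), $\Xb_\tau\preceq(1-\tau+\tau/\Gamma)\Mb^{-s}$. As $\Xb_0^{-1/s}=\Mb$ and $\Xb_1^{-1/s}=\Zb$, Lemma~\ref{L:Q}-($i$) gives
$$
J=\int_0^1Q_{1/s,\Xb_\tau}(\Gb)\,\dd\tau\geq Q_{1/s,\Mb^{-s}}(\Gb)\int_0^1(1-\tau+\tau/\Gamma)^{-1/s-1}\dd\tau=Q_{1/s,\Mb^{-s}}(\Gb)/\rho_0\,.
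$$
By \eqref{Lfacts} and the Cauchy--Schwarz inequality, $[\tr(\Eb\Gb)]^2\leq Q_{s,\Mb}(\Eb)\,Q_{1/s,\Mb^{-s}}(\Gb)$, and \eqref{CS} follows.

Suppose that $p<0$, and let $\Zb_\tau=(1-\tau)\Mb+\tau\Zb$. By \eqref{order}, $\Zb_\tau\succeq(1-\tau+\tau\Gamma^{1/s})\Mb$. We have $\Gb=\int_0^1\SL_{s,\Zb_\tau}(\Mb-\Zb)\,\dd\tau$ and $J=\int_0^1Q_{s,\Zb_\tau}(\Mb-\Zb)\,\dd\tau$. The Cauchy--Schwarz inequality and Lemma~\ref{L:Q}-($i$) give
$$
[\tr(\Eb\Gb)]^2\leq J\int_0^1Q_{s,\Zb_\tau}(\Eb)\,\dd\tau\leq J\,Q_{s,\Mb}(\Eb)\int_0^1(1-\tau+\tau\Gamma^{1/s})^{-s-1}\dd\tau\,.
$$
The last integral equals $\rho_0$, which proves \eqref{CS}.

($ii$) Write $V=V(\yb)$. On the compact set $\{g=1\}$, $V$ is bounded above and away from zero, and all the $O(\cdot)$ terms below are uniform in $\yb$. The first statement follows from $V(\xb)=\theta^2V\leq V$ and from $\rho=1+O(\sqrt\beta)$, see \eqref{margins}.

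For the second, let $\Eb=\yb\yb\TT-\Mb$ and
$$
\Kb_\eta=\Nb+\frac\eta t\,\SL_{s,\Mb}(\Eb)\,,\qquad \eta=\frac{1/\theta-1}{V}=O(\sqrt\beta)\,.
$$
By \eqref{Lfacts}, $\tr[\Mb\,\SL_{s,\Mb}(\Eb)]=st\tr(\Nb\Eb)=0$. Thus $\tr(\Mb\Kb_\eta)=1$ and $\yb\TT\Kb_\eta\yb=1+\eta V=1/\theta$, so that $\Kb_\eta\in\SK(\xb)$ for small $\beta$. By \eqref{Lfacts} again, $\Bb=(t\Kb_\eta)^{-1/s}=\Mb-\eta\Eb+O(\eta^2)$. Since $\Yb(\Kb_\eta)=\Bb/\tr(\Kb_\eta\Bb)$,
\begin{equation}\label{local}
\psi(\Kb_\eta)-1=\frac{\tr[(\Nb-\Kb_\eta)\Bb]}{\tr(\Kb_\eta\Bb)}=\eta^2V+O(\eta^3)=\frac{(1-\theta)^2}{V}\,[1+O(\sqrt\beta)]\,.
\end{equation}
The constant in the last term does not depend on $c$. For $c$ large enough, \eqref{local} is therefore less than $\beta$ whenever $0\leq1-\theta<\sqrt{\beta V}-c\beta$. Then $\xb\in\SP$ by Th.~\ref{Th:exact}.

($iii$) Keep the same $\Kb_\eta$. Choose $w\in(0,1)$ so small that $\Ab=[\Yb(\Kb_\eta)-w\xb\xb\TT]/(1-w)\in\MM$. Applying Lemma~\ref{L:SZ} to $\Mb$ and $\Ab$, as in the proof of Th.~\ref{Th:exact}-($i$), we get a pair $(\SX,\xi)$ with $\Mb(\xi)=\Mb$ and $\Mb_*=\Yb(\Kb_\eta)$, for which $\xb$ supports an optimal design.

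Now $\Phi_p[\Yb(\Kb)]$ is proportional to $[\tr(\Kb^{p/s})]^{-s/p}$, or to $(\det\Kb)^{-1/m}$ if $p=0$. The gradient of its logarithm is thus $-\Yb(\Kb)$, and by \eqref{local}
$$
\frac{\dd}{\dd\eta}\log\Phi_p[\Yb(\Kb_\eta)]=\frac{\psi(\Kb_\eta)-1}{\eta}=\eta V+O(\eta^2)\,.
$$
Hence $\phi_p^*/\phi_p(\xi)-1=(1-\theta)^2[1+O(\sqrt\beta)]/(2V)$. For $c$ large enough, this is less than $\beta$ under the stated condition.
\fin

\noindent{\em Proof of Th.~\ref{Th:lev}.}
The inequality $d(\xb_*)>1$ is \eqref{d>1}. For $y>z>0$ we have
$$
\frac{y^s-z^s}{y-z}\leq s\kappa\,\frac{y^p+z^p}{2}\,.
$$
For $p\notin(0,1)$ this follows from the convexity of $y^p$. For $p\in(0,1)$ it follows from $(y-z)(y^p+z^p)-(y^s-z^s)=yz(z^{p-1}-y^{p-1})\geq0$. Applied to the eigenvalues of $\Ab^{-1}$, it gives
\begin{equation}\label{Qxx}
Q_{s,\Ab}(\xb\xb\TT)\leq s\kappa\,(\xb\TT\Ab^{-1}\xb)(\xb\TT\Ab^{-s}\xb)\,,\qquad \Ab\in\MM\,.
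\end{equation}

For $0\leq w<1/\ell$, let $\Mb_w=\Mb-w\,\xb_*\xb_*\TT\in\MM$ and $h(w)=\xb_*\TT\Mb_w^{-s}\xb_*$. Since $\xb_*\TT\Mb_w^{-1}\xb_*=d(\xb_*)/[1-w\,d(\xb_*)]$, \eqref{Qxx} gives $h'(w)\leq s\ell\,h(w)/(1-w\ell)$. Hence $h(w)\leq tg(1-w\ell)^{-s}$. As $h$ is the derivative of $\tr(\Mb_w^{-p})/p$, a second integration gives, with $\omega=1-w\ell$ and for either sign of $p$,
$$
\Phi_p(\Mb_w)\geq\phi_p(\xi)\left[\frac{\ell-g+g\,\omega^{-p}}{\ell}\right]^{-1/p}.
$$
On the other hand, \eqref{tangent} and \eqref{two} give
$$
\Phi_p(\Mb_w)\leq\phi_p^*\tr(\Mb_w\Nb_*)\leq\phi_p^*\,(1-w)=\phi_p^*\,(\ell-1+\omega)/\ell\,.
$$
Choose $w$ so that $\omega^s=g(\ell-1)/(\ell-g)\in(0,1)$. Then $\ell-g+g\omega^{-p}=(\ell-g)(\ell-1+\omega)/(\ell-1)$, and the two displays combine into \eqref{lev}.

Finally, let $p>0$ and $r=p/s\in(0,1)$, and denote by $T$ the expression in brackets in \eqref{lev}. Then $T\geq(1+\beta)^{-r}\geq1-r\beta$. The arithmetic--geometric mean inequality, followed by Taylor's formula for $g^{1-r}$ at $g=1$, gives
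$$
\ell\,T\leq g^{1-r}+(1-r)(\ell-g)+r(\ell-1)\leq\ell-r(1-r)(1-g)^2/2\,.
$$
As $1-r=1/s$, we conclude that $(1-g)^2\leq2s\beta\ell$.
\fin

%______________________________________________________________________
\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{Bhatia97}
Bhatia, R., 1997. Matrix Analysis. Springer, New York.

\bibitem[Harman(2003)]{Harman2003}
Harman, R., 2003. A method how to delete points which do not support a $D$-optimal design. Tatra Mountains Mathematical Publications 26, 59--67.

\bibitem[Harman and Pronzato(2007)]{HP2007}
Harman, R., Pronzato, L., 2007. Improvements on removing nonoptimal support points in $D$-optimum design algorithms. Statistics \& Probability Letters 77, 90--94.

\bibitem[Harman and Rosa(2019)]{HR2019}
Harman, R., Rosa, S., 2019. Removal of the points that do not support an $E$-optimal experimental design. Statistics \& Probability Letters 147, 83--89. arXiv:1808.00731.

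\bibitem[Harman and Trnovsk\'a(2009)]{HT2009}
Harman, R., Trnovsk\'a, M., 2009. Approximate $D$-optimal designs of experiments on the convex hull of a finite set of information matrices. Mathematica Slovaca 59, 693--704.

\bibitem[Kiefer(1974)]{Kiefer74}
Kiefer, J., 1974. General equivalence theory for optimum designs (approximate theory). Annals of Statistics 2, 849--879.

\bibitem[Lewin and Sabin(2014)]{LS2014}
Lewin, M., Sabin, J., 2014. A family of monotone quantum relative entropies. Letters in Mathematical Physics 104, 691--705. arXiv:1309.4046.

\bibitem[Ndiaye et~al.(2017)]{NFGS2017}
Ndiaye, E., Fercoq, O., Gramfort, A., Salmon, J., 2017. Gap safe screening rules for sparsity enforcing penalties. Journal of Machine Learning Research 18.

\bibitem[Pronzato(2003)]{P2003}
Pronzato, L., 2003. Removing non-optimal support points in $D$-optimum design algorithms. Statistics \& Probability Letters 63, 223--228.

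\bibitem[Pronzato(2013)]{P2013}
Pronzato, L., 2013. A delimitation of the support of optimal designs for Kiefer's $\phi_p$-class of criteria. Statistics \& Probability Letters 83, 2721--2728. arXiv:1303.5046.

\bibitem[Pronzato and Sagnol(2021)]{PS2021}
Pronzato, L., Sagnol, G., 2021. Removing inessential points in $c$- and $A$-optimal design. Journal of Statistical Planning and Inference 213, 233--252.

\bibitem[Pukelsheim(1993)]{Puk93}
Pukelsheim, F., 1993. Optimal Design of Experiments. Wiley, New York.

\bibitem[Sagnol and Pronzato(2023)]{SP2023}
Sagnol, G., Pronzato, L., 2023. Fast screening rules for optimal design via quadratic lasso reformulation. arXiv:2310.08939.

\bibitem[Sturm and Zhang(2003)]{SZ2003}
Sturm, J.F., Zhang, S., 2003. On cones of nonnegative quadratic functions. Mathematics of Operations Research 28, 246--267.

\end{thebibliography}

\end{document}
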